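# The Memory Cost of Tracking: A √ε/S Law for Adaptive Filters with Markovian Parameters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately an adaptive filter can track a Markovian parameter that jumps with probability at most $\varepsilon$ per step. The filter has real-valued weights, which it senses only through the current residual, and a time-invariant control unit with $S$ states. Its nonlinearities, stepsize rules and randomization are otherwise arbitrary. Suppose the signals are i.i.d., the regressors are bounded and nondegenerate, and the noise has median zero and a density with Lipschitz logarithm. Then the minimax mean square error, over chains of diameter at most one, has exact order $\sqrt\varepsilon/S$ for $1\le S\le\varepsilon^{-1/2}\log^{-10}(1/\varepsilon)$. At the end of this range, the error is within a polylogarithmic factor of what unlimited memory allows. The rate is attained by a dithered sign-sign algorithm that knows neither the states nor the generator of the chain. Among filters that use only the sign of the residual, the law holds for every bounded noise density that is bounded below near its zero median. For Gaussian signals and general filters, it holds up to logarithmic factors.

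**Key Words:** Adaptive filtering, sign algorithm, regime switching, finite memory, variable stepsize, minimax tracking error.

## I. Introduction

An adaptive filter estimates a vector $\alpha_n\in\mathbb R^r$ from regressors $\varphi_n$ and observations $y_n=\varphi_n'\alpha_n+e_n$ by feeding back its own residual. A typical example is the sign-regressor algorithm
$$\theta_{n+1}=\theta_n+\mu\,\mathrm{Sgn}(\varphi_n)(y_n-\varphi_n'\theta_n).\tag{1}$$
Yin, Hashemi and Wang [16] studied (1) when $\alpha_n$ is a Markov chain with transition matrix $I+\varepsilon Q$. The least mean squares (LMS) and sign-error algorithms are treated in [17, 6]. These works seek algorithms that are both cheap and able to follow jumps. The underlying question is how much accuracy simplicity must cost. We answer it with simplicity measured by memory.

The known extremes are far apart. A constant stepsize balances a noise term $\mu$ against a lag term $\varepsilon/\mu$, which gives an error of order $\sqrt\varepsilon$; see Remark II.3. The optimal filter for a known chain has error of order $\varepsilon\log(1/\varepsilon)$ [9]. With unrestricted memory, a logarithmic cost per jump is possible even without a model [4]. Between these extremes lie error nonlinearities [18], rules that adjust the stepsize by counting sign agreements [5, 8], and stepsizes tuned by a second recursion [10]. This literature analyzes particular algorithms. We know of no earlier lower bound covering all nonlinearities and all finite-state stepsize rules.

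The closest lower bounds come from finite-memory inference, surveyed in [2]. Hellman and Cover [7] found the limits of finite-state tests. Leighton and Rivest [12] showed that the best $N$-state estimator of a fixed probability has risk of order $1/N$, and a deterministic machine attains this rate [1]. Mean estimation with a free clock is treated in [15]. In those problems the parameter is constant and the estimate is read from a finite state. An adaptive filter also has real-valued weights, which act as additional memory inside a feedback loop, so those bounds do not apply to it.

We allow the weights infinite precision and count the number $S$ of states available for everything else. Under the conditions of Theorem II.2, which include i.i.d. signals, bounded regressors, and either a log-Lipschitz noise density or sign-only residuals, we prove that
$$c\Big(\frac{\sqrt\varepsilon}{S}+\varepsilon\Big)\le\text{minimax mean square error}\le C\Big(\frac{\sqrt\varepsilon}{S}+\varepsilon\log^{10}\frac1\varepsilon\Big).\tag{2}$$
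Under these conditions, (2) has three consequences.

- No memoryless nonlinearity improves the order $\sqrt\varepsilon$.
- With $b$ bits of control memory, the best error is of order $2^{-b}\sqrt\varepsilon$, almost down to the limit set by the observations. The dimension $r$ affects only the constants.
- Throughout this range, signs are enough. Full-precision data and knowledge of the chain improve the worst-case error by at most a constant factor.

Heuristically, $S$ states cannot reliably recognize an offset smaller than $1/S$. For such offsets the filter has a single effective stepsize $\mu$, and its error is about $\mu+\varepsilon/(S^2\mu)$. The proof of the lower bound cannot use averaging, since the filter may take large steps that later cancel and its control unit may mix arbitrarily slowly. The upper bound must watch all jump sizes and all coordinates without multiplying the state counts of the detectors.

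Section II formulates the problem and states the main theorem. Section III proves the lower bound, and Section IV constructs and analyzes the algorithm. Section V combines the two. Section VI contains further remarks.

## II. Formulation

Let $y_n=\varphi_n'\alpha_n+e_n$. We use the following conditions.

**(A1)** $\{\alpha_n\}$ is a Markov chain on a set $\mathcal M=\{a_1,\dots,a_{m_0}\}\subset\mathbb R^r$ of diameter at most 1. Its transition matrix is $I+\varepsilon Q$, where $0<\varepsilon\le1/2$ and $Q=(q_{ij})$ is an irreducible generator with $|q_{ii}|\le1$. Its stationary distribution is $\nu$.

**(A2)** The sequences $\{\varphi_n\}$ and $\{e_n\}$ are i.i.d., independent of each other and of $\{\alpha_n\}$. The matrix $E\varphi_0\varphi_0'$ is finite and positive definite. The noise has median zero and a bounded density $p$, which is bounded away from zero near the origin.

A *model* consists of $\mathcal M$, $Q$ and the law of $\alpha_0$. An *$S$-state filter* consists of deterministic initial values and a recursion
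$$(u_n,s_{n+1})=H(s_n,\varphi_n,y_n-\varphi_n'\theta_n,\xi_n),\qquad\theta_{n+1}=\theta_n+u_n.\tag{3}$$
Here $s_n\in\{1,\dots,S\}$, $u_n\in\mathbb R^r$, $H$ is measurable, and $\{\xi_n\}$ is an independent i.i.d. source of randomness. We speak of a *sign-error filter* if $H$ depends on the residual only through its sign. We set $\mathrm{sgn}(0)=1$.

Write $x_n=\alpha_n-\theta_n$ and
$$D=\limsup_{T\to\infty}\frac1T\sum_{n<T}E|x_n|^2.$$
Let $\mathcal D_S(\varepsilon)$ be the infimum over $S$-state filters of the supremum of $D$ over models. Define $\mathcal D_S^{\rm sgn}(\varepsilon)$ in the same way, using only sign-error filters.

**Remark II.1** The case $S=1$ contains the LMS, normalized LMS, sign-regressor, sign-error, sign-sign, least mean fourth and dead-zone algorithms. Variable stepsize and momentum algorithms are covered, with $S=2^b$, when their auxiliary registers hold $b$ bits in total. The map $H$ may depend on $\varepsilon$ and on the signal law. It may not read $\theta_n$ directly, since unlimited memory could then be hidden in the digits of the weights.

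**Theorem II.2** *Assume (A1) and (A2). There are positive constants $c,C,\varepsilon_0$, depending only on $r$ and the signal law, such that the following hold for all $\varepsilon\le\varepsilon_0$ and $S\ge1$.*

*(i) $\mathcal D_S(\varepsilon)\le\mathcal D_S^{\rm sgn}(\varepsilon)\le C\big(\sqrt\varepsilon/S+\varepsilon\log^{10}(1/\varepsilon)\big)$.*

*(ii) If the regressors are bounded, then $\mathcal D_S^{\rm sgn}(\varepsilon)\ge c(\sqrt\varepsilon/S+\varepsilon)$. If in addition $\log p$ is Lipschitz, then $\mathcal D_S(\varepsilon)\ge c(\sqrt\varepsilon/S+\varepsilon)$.*

*(iii) If the noise is Gaussian and the regressors are bounded or Gaussian, then $\mathcal D_S(\varepsilon)\ge c\sqrt\varepsilon/\big(S\log^2(1/\varepsilon)\big)$.*

*Each lower bound holds on a two-state model that does not depend on the filter.*

Laplace, logistic and Student densities all have Lipschitz logarithms.

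**Remark II.3** Theorem IV.1 of [16] states an error bound $O(\mu+\varepsilon+\varepsilon^2/\mu)$ for (1). That bound cannot hold as stated. Take $r=1$, $\varphi_n=1$, $0<\mu<1$, and bounded centered noise of variance $\sigma^2$. Let $\alpha_n=\pm1/2$ change sign with probability $\varepsilon$. In the steady state, the recursions for $E\alpha_n\theta_n$ and $E\theta_n^2$ give
$$2E\alpha_nx_n=\frac{\varepsilon}{\mu+2\varepsilon-2\mu\varepsilon},\qquad(2-\mu)D=\mu\sigma^2+2E\alpha_nx_n.$$
For $\mu=\varepsilon\to0$ we get $D\to1/6$. For $\varepsilon\ll\mu$, the lag term has order $\varepsilon/\mu$.

## III. Mean Square Lower Bounds

Let $K_x(s,\cdot)$ be the law of $H(s,\varphi_0,\varphi_0'x+e_0,\xi_0)$. It describes one step of the filter when the error is $x$. The only property of the filter that we need is the following.

**(A3)** There are $L\ge1$ and $R\in[1/L,\infty]$ such that, as measures,
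$$K_x(s,\cdot)\le e^{L|x-\tilde x|}K_{\tilde x}(s,\cdot)\quad\text{for all }s\text{ and all }|x|,|\tilde x|\le R.$$

In this section $c$ and $C$ denote absolute positive constants.

**Theorem III.1** *Assume (A1)–(A3). Let $q_{ij}>0$ and $\Delta=|a_j-a_i|\le R/4$. Then*
$$D\ge c\,\nu_iq_{ij}\,e^{-12LS\Delta}\min\{\Delta^2,\ \Delta\sqrt\varepsilon/L\}.\tag{4}$$

The proof takes three lemmas. The third shows that a filter which is accurate while the parameter rests must respond slowly to a jump.

### 3.1. Comparison of Controlled Runs

Fix $\lambda\in(0,1)$ and a law for a pair $(X_0,s_0)$. A *control* is a sequence $v_n\in\mathbb R^r$, where $v_n$ is a function of $(X_0,s_0)$ and moves $0,\dots,n-1$. Under $P^v$, move $n$ kills the run with probability $\lambda$, in which case we set $\tau=n$. Otherwise it draws $(u_n,s_{n+1})$ from $K_{v_n}(s_n,\cdot)$. Let $\mathcal F_n$ be the history before move $n$, and put
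$$U_n=\sum_{k<n}u_k,\qquad X_n=X_0-U_n.$$

The control $v_n=X_n$ gives the filter with a constant parameter, observed up to an independent geometric time. The control $v_n=X_n+d$ gives the filter after a jump by $d$. We denote these laws by $P^X$ and $P^{X+d}$. A subscript $s$ indicates that $s_0=s$. If two controls agree for all $n<\tau$ on some event, they give that event the same probability.

**Lemma III.2** *Suppose $R=\infty$. If $\sum_{n<\tau}|v_n-\tilde v_n|^2\le a^2$ on an event $A$, then $|P^v(A)-P^{\tilde v}(A)|\le La/2$.*

**Proof.** Let $\hat v_n=\tilde v_n$ while $\sum_{k\le n}|v_k-\tilde v_k|^2\le a^2$, and let $\hat v_n=v_n$ afterwards. Then $P^{\hat v}(A)=P^{\tilde v}(A)$. By Hoeffding's lemma, two laws whose log-likelihood ratio lies in $[-t,t]$ have relative entropy at most $t^2/2$. The chain rule therefore bounds the relative entropy of $P^v$ with respect to $P^{\hat v}$ by $L^2a^2/2$. Pinsker's inequality completes the proof. $\square$

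The next lemma combines the occupation measure reduction of Markov decision theory with the tree formula for Markov chains. That formula was used for finite-memory bounds in [12]; see also the entrywise perturbation bounds of [13].

**Lemma III.3** *Consider a Markov chain on at most $S$ states and a cemetery $\partial$, with transition probabilities $\Pi(s,s')$ and $\Pi(s,\partial)\ge\lambda$. Let a second process have the same initial law. Suppose that, given its history, its probability of moving from $s$ to $s'$ always lies in $[b^{-1}\Pi(s,s'),\,b\,\Pi(s,s')]$, including for $s'=\partial$. Then the expected numbers of visits to $s\ne\partial$ satisfy $\hat N(s)\le b^{2S-1}N(s)$, where $\hat N$ refers to the second process.*

**Proof.** Let $\hat\Pi(s,s')$ be the expected number of transitions of the second process from $s$ to $s'$, divided by $\hat N(s)$. Use $\Pi(s,s')$ if $\hat N(s)=0$. Then $b^{-1}\Pi\le\hat\Pi\le b\Pi$ entrywise. Restrict the matrices and the initial law $\pi$ to the $S'\le S$ live states. Counting entrances gives
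$$N=\pi(I-\Pi)^{-1},\qquad\hat N=\pi(I-\hat\Pi)^{-1}.$$
By the all-minors matrix tree theorem [3], the determinant and the cofactors of $I-\Pi$ are polynomials with nonnegative coefficients in the entries $\Pi(s,s')$, $s'\ne s$, including $s'=\partial$. They are homogeneous of degrees $S'$ and $S'-1$, respectively. Cramer's rule gives the claim. $\square$

### 3.2. Response to a Jump

**Lemma III.4** *There is an absolute constant $c_0\in(0,1/100)$ with the following property. Let $0<|d|=\Delta\le R/4$, $\Gamma=e^{4LS\Delta}$ and $\eta=c_0/\Gamma$. Let $\rho>0$ satisfy*
$$\rho\le\eta\Delta,\qquad L\rho\le\eta^2\sqrt\lambda,\tag{5}$$
*and put*
$$A_0=\Big\{|X_0|\le\rho,\ |X_\tau|\le\rho,\ \sum_{n<\tau}|X_n|^2\le\rho^2/\lambda\Big\}.$$
*If $P^X(A_0)\ge1-\eta$, then $P^{X+d}(|X_\tau+d|\ge\Delta/2)\ge1/2$.*

**Proof.** For $|x|>R$, replace $K_x$ by the kernel at the projection of $x$ onto the ball of radius $R$. Then (A3) holds globally. This does not change $P^X(A_0)$, since $|X_n|\le\rho/\sqrt\lambda\le R$ on $A_0$. The event constructed in Step 4 will be unaffected as well.

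*Step 1: each state determines the position of the weights.* Let $P^0$ correspond to the zero control. Lemma III.2 and (5) give $P^0(A_0)\ge1-2\eta$, so $P^0(|U_\tau|>2\rho)\le2\eta$.

For each $s$, choose $m(s)\in\mathbb R^r$ with $P^0_s(|U_\tau-m(s)|\le2\rho)>1/2$ if such a point exists. Otherwise put $m(s)=0$. By Doob's inequality, with probability at least $1-4\eta$ the martingale $P^0(|U_\tau|>2\rho\mid\mathcal F_n)$ stays below $1/2$.

On this event, at every $n\le\tau$, the remaining displacement lies within $2\rho$ of $-U_n$ with conditional probability above $1/2$. Its conditional law is that of $U_\tau$ under $P^0_{s_n}$. Two balls of probability above $1/2$ must meet, so
$$|U_n+m(s_n)|\le4\rho\qquad\text{for all }n\le\tau.\tag{6}$$

*Step 2: a reference run.* Let $A_1$ be the event that $A_0$ and (6) hold and $\tau\le1/(\eta\lambda)$. Then $P^0(A_1)\ge1-7\eta$. On $A_1$ we have $|m(s_n)|\le5\rho+|X_n|$. Together with (5) and (6), this gives
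$$|m(s_0)|\le4\rho,\quad|m(s_\tau)|\le6\rho,\quad|m(s_n)|\le\frac R2,\quad\sum_{n<\tau}|m(s_n)|^2\le\frac{52\rho^2}{\eta\lambda}.\tag{7}$$
Let $P^m$ correspond to the control $v_n=m(s_n)$. Lemma III.2 gives $P^m(A_1)\ge1-8\eta$. Under $P^m$, the law of a move depends only on the current state. Define the additive functional
$$W_n=U_n+m(s_n)-m(s_0).$$
On $A_1$, we have $|W_n-W_k|\le8\rho$ for all $k,n\le\tau$.

*Step 3: a martingale with small variance.* Call $s$ *quiet* if $|m(s)|\le R/2$ and $P^m_s(\max_{n\le\tau}|W_n|>8\rho)\le1/2$. After a visit to a state violating the second condition, $A_1$ fails with conditional probability above $1/2$. Such a visit thus has probability at most $16\eta$. So, with $P^m$-probability at least $1-24\eta$, the event $A_1$ occurs and all visited states are quiet.

Call a move from a quiet state *regular* if it does not kill the run, leads to a quiet state, and changes $W$ by at most $8\rho$. Let $\zeta\le\tau$ be the index of the first move that is not regular. Say that the run *fails* unless this move kills it and $|m(s_\zeta)|\le6\rho$. Put
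$$I_0=\{s_0\text{ is quiet},\ |X_0|\le\rho,\ |m(s_0)|\le4\rho\}.$$
By (7),
$$P^m(I_0^c)+P^m(I_0,\text{ failure})\le24\eta.\tag{8}$$

From a quiet state, $|W_n|$ exceeds $8\rho$ by time $\zeta$ with probability at most $1/2$. When it first does so, it is at most $16\rho$ and the state is again quiet. Iterating gives
$$P^m_s\big(\max_{n\le\zeta}|W_n|>16k\rho\big)\le2^{-k},\qquad k\ge1.$$
Hence $E^m_s|W_\zeta|^2\le C\rho^2$, and $\chi(s)=E^m_sW_\zeta$ satisfies $|\chi(s)|\le C\rho$.

On $I_0$, define for $n\le\zeta$
$$Z_n=\big(W_{n+1}-W_n+\chi(s_{n+1})\big)1_{\{n<\zeta\}}-\chi(s_n).$$
This is a fixed function of $s_n$ and move $n$. Under $P^m$ its conditional mean is zero. Denote its conditional second moment by $\sigma^2(s_n)$. Let $N(s)=E^m[1_{I_0}\#\{n\le\zeta:s_n=s\}]$, so that $\sum_sN(s)\le1/\lambda$. Since $\sum_{n\le\zeta}Z_n=W_\zeta-\chi(s_0)$, orthogonality and the Cauchy–Schwarz inequality give
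$$\sum_sN(s)\sigma^2(s)\le C\rho^2,\qquad\sum_sN(s)\sigma(s)\le C\rho/\sqrt\lambda.\tag{9}$$

*Step 4: the run after the jump.* Let $\hat P$ use the control $X_n+d$ when this is within $2\Delta$ of $m(s_n)$, and the control $m(s_n)$ otherwise. Each move then has a density in $[b^{-1},b]$ with respect to the reference move, where $b=e^{2L\Delta}$ and $b^{2S}=\Gamma$.

Apply Lemma III.3 to the quiet states, sending the run to $\partial$ on $I_0^c$ and at its first move that is not regular. We get $\hat N\le b^{2S-1}N$. Failure is determined by the last state and the last move, so (8) gives
$$\hat P(I_0,\text{ failure})\le24\Gamma\eta.$$
The density bound also gives
$$|\hat E[Z_n\mid\mathcal F_n]|\le(b-1)\sigma(s_n)\le2L\Delta b\,\sigma(s_n),\qquad\hat E[|Z_n|^2\mid\mathcal F_n]\le b\,\sigma^2(s_n).$$
For $n\le\zeta$ we have $W_n=\sum_{k<n}Z_k+\chi(s_0)-\chi(s_n)$. Split the sum into its predictable and martingale parts. Doob's inequality, (9) and (5) yield
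$$\hat E\big[1_{I_0}\max_{n\le\zeta}|W_n|\big]\le C\Gamma L\Delta\rho/\sqrt\lambda+C\sqrt\Gamma\rho\le C\Gamma\eta\Delta.$$
Since $\Gamma\eta=c_0$, a small enough $c_0$ gives $\hat P(A_2)\ge1/2$ for
$$A_2=I_0\cap\{\text{no failure}\}\cap\{\max_{n\le\zeta}|W_n|\le\Delta/4\}.$$

On $A_2$ we have $\zeta=\tau$ and
$$|X_n+d-m(s_n)|=|d+X_0-m(s_0)-W_n|\le2\Delta.$$
Thus the control equals $X_n+d$ on $A_2$, and its norm is at most $R/2+2\Delta\le R$. It follows that $P^{X+d}(A_2)\ge1/2$ for the original kernels. Finally, on $A_2$,
$$|X_\tau+d|=|d+X_0-m(s_0)-W_\tau+m(s_\tau)|\ge\Delta-11\rho-\Delta/4\ge\Delta/2.\qquad\square$$

**Completion of the Proof of Theorem III.1.** Put $d=a_j-a_i$ and $n_0=\lfloor1/\varepsilon\rfloor$, and assume $D<\infty$. Let $t$ be an independent uniform time in $\{0,\dots,T-1\}$. Give $(X_0,s_0)$ the law of $(a_i-\theta_{t+1},s_{t+1})$ conditional on $\alpha_t=a_i$. Under this conditioning, the pair is independent of the later values of the chain and of the later signals.

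Write $\bar E$ for expectation in runs without killing, and let $D_T=T^{-1}\sum_{n\le T+n_0}E|x_n|^2$. Note that $(1-\varepsilon)^{n_0+1}\ge1/8$. The event $\alpha_t=\dots=\alpha_{t+1+n}=a_i$ shows that
$$\tfrac18P(\alpha_t=a_i)\,\bar E^X|X_n|^2\le D_T,\qquad n\le n_0.$$
Decomposing according to the time of the last jump, and keeping only jumps from $a_i$ to $a_j$, gives
$$\tfrac18P(\alpha_t=a_i)\,\varepsilon q_{ij}\sum_{n\le n_0}\bar E^{X+d}|X_n+d|^2\le D_T.$$
With $\delta=8D_T/(q_{ij}P(\alpha_t=a_i))$, we obtain
$$\max_{n\le n_0}\bar E^X|X_n|^2\le\delta,\qquad\sum_{n\le n_0}\bar E^{X+d}|X_n+d|^2\le\delta/\varepsilon.\tag{10}$$
The terms with $n=0$ imply $\Delta^2\le4\delta/\varepsilon$.

Take $\eta$ from Lemma III.4, and set
$$\rho^2=6\delta/\eta,\qquad\lambda=\max\{4\varepsilon/\eta,\ L^2\rho^2/\eta^4\}.$$
If $\rho>\eta\Delta$, then $\delta>\eta^3\Delta^2/6$. Otherwise we claim that
$$\lambda\delta\ge\varepsilon\Delta^2/16.\tag{11}$$
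For $\lambda\ge1$ this follows from $\Delta^2\le4\delta/\varepsilon$. For $\lambda<1$, we have $P(\tau>n_0)\le\varepsilon/\lambda\le\eta/4$. Markov's inequality and (10) give
$$P^X(A_0,\ \tau\le n_0)\ge1-3\delta/\rho^2-\eta/4=1-3\eta/4.$$
Lemma III.4 and the second part of (10) now imply
$$\frac14\le P^{X+d}\big(|X_\tau+d|\ge\Delta/2,\ \tau\le n_0\big)\le\frac{4\lambda\delta}{\varepsilon\Delta^2},$$
which is (11).

Substituting the two possible values of $\lambda$ in (11) gives $\delta\ge\eta\Delta^2/64$ or $\delta^2\ge\eta^5\varepsilon\Delta^2/(96L^2)$. In all cases $\delta\ge c\eta^3\min\{\Delta^2,\Delta\sqrt\varepsilon/L\}$. Let $T\to\infty$ and use $P(\alpha_t=a_i)\to\nu_i$. $\square$

**Remark III.5** The theorem remains true if each $K_x(s,\cdot)$ is only within total variation distance $\varepsilon^2$ of a kernel from a family satisfying (A3). Exchanging the families alters the probability of an event contained in $\{\tau\le n_0\}$ by at most $\varepsilon$. When $\lambda<1$, we have $\varepsilon\le\eta/4$. The proof leaves this much room both before and after its use of Lemma III.4.

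## IV. A Sign-Sign Algorithm with Nested Counters

From now on, constants may depend on $r$ and the signal law. We write $\asymp$ for equality up to such constants.

### 4.1. The Algorithm

Let $\xi_n^i$ be independent and uniform on $[-1,1]$. The algorithm uses the data only through the signs
$$z_n^i=\mathrm{sgn}\big(\varphi_n^i+2(1+|\varphi_n|)\xi_n^i\big)\,\mathrm{sgn}(y_n-\varphi_n'\theta_n).$$
Dithering is a standard device. Here it removes the instability that plain sign-regressor updates can have [14].

Put $\psi(t)=E\,\mathrm{sgn}(t+e_0)$. When the error is $x$, the mean of $z_n$ is
$$f(x)=E\frac{\varphi_0\,\psi(\varphi_0'x)}{2(1+|\varphi_0|)}=\nabla\Phi(x),\qquad\Phi(x)=E\frac{\int_0^{\varphi_0'x}\psi(t)\,dt}{2(1+|\varphi_0|)}.$$
By (A2), $\psi$ is Lipschitz, $\psi(0)=0$, and $t\psi(t)\ge c\min\{t^2,|t|\}$. Thus $f$ is Lipschitz, $f(0)=0$ and $|f|\le1/2$. Positive definiteness of $E\varphi_0\varphi_0'$ and compactness of the unit sphere give $x'f(x)\ge c\min\{|x|^2,|x|\}$. Hence
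$$g=g(x):=\max_i|f_i(x)|\asymp\min\{|x|,1\},\qquad\Phi(x)\asymp\min\{|x|^2,|x|\}.\tag{12}$$
Let $\Psi=(1+\Phi)^3$. By Taylor's formula there is a constant $\beta\ge1$ such that, for $|u|\le1$,
$$\begin{aligned}\Phi(x-u)&\le\Phi(x)-\big[f(x)'u-\beta|u|^2/2\big],\\ \Psi(x-u)&\le\Psi(x)-3(1+\Phi(x))^2\big[f(x)'u-\beta|u|^2/2\big].\end{aligned}\tag{13}$$

The design parameters are $M=2^J$ and $0<\gamma\le J^{-10}$. Let $k=4J$, and let $\Lambda$ be the smallest power of two that is at least $8rkJ$. For $0\le j\le J$, put
$$m_j=M2^{-j},\qquad k_j=12j+1,\qquad h_j=\frac{\min\{1,\gamma8^j\}}{72\beta m_j}.$$
There are three procedures. In each of them the *range* $m$ is a power of two.

**Count$(i,m)$.** Start a counter at $w=0$. Repeat the following *pass* until $|w|=m$, and then return $\mathrm{sgn}(w)$.

1. Go through the powers of two $\ell\in[\Lambda,m]$ in increasing order. If $\ell$ divides $w$, run Check$(\ell/\Lambda)$ with probability $1/\ell$.
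2. Read the next sample and add its sign $z^i$ to $w$.

**Test$(i,m,q)$.** Run Count$(i,m)$ up to $q$ times. Return $0$ as soon as two results differ. If all $q$ results agree, return their common value.

**Check$(m)$.** Draw a coordinate $i$ uniformly and run Test$(i,m,k)$. If the result is nonzero, raise an *alarm*. Otherwise resume the calling procedure.

The filter works in cycles. A cycle draws $i$ uniformly, draws $j$ with probability proportional to $(j+1)^{-2}$, and runs Test$(i,m_j,k_j)$. An alarm at any depth ends the cycle at once, leaving the weights unchanged. Otherwise the cycle ends by adding $h_j$ times the result to $\theta^i$. Only the reading of a sample consumes a time step.

Moving an estimate according to small sequential tests is an idea used in [1], and runs of equal signs control the stepsize in [5]. The additional device here is the placement of the checks. They interrupt a long count after a large jump. A check of range $m$ can start only when the suspended counter is a multiple of $\Lambda m$, so it can reuse the low-order bits of that counter.

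**Theorem IV.1** *Assume (A1) and (A2). There are constants $J_0,c,C$ such that, if $J\ge J_0$, $0<\gamma\le J^{-10}$ and $\varepsilon\le c\gamma$, the algorithm is a sign-error filter with at most $CM$ states. For every model and every $\theta_0$,*
$$D\le C\Big(\frac{\gamma}{M^2}+\frac{\varepsilon}{\gamma}\Big).$$

With $\mu=\gamma/M^2$, the bound reads $C(\mu+\varepsilon/(M^2\mu))$. The usual lag term is thus divided by $M^2$.

### 4.2. Estimates for One Cycle

The state of the filter is either a root state, at which a cycle begins, or the stack of unfinished procedures just before a sample is read. We take $J_0$ sufficiently large throughout.

**Lemma IV.2** *The filter has at most $CM$ states.*

**Proof.** A count of range $m$ in a given coordinate, together with its nested checks, has at most $4m$ configurations. Indeed, a check stores its coordinate, the number and sign of its previous results, and a count. By induction, the number of configurations is at most
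$$2m+\sum_\ell\frac{2m}{\ell}\cdot2rk\cdot\frac{4\ell}{\Lambda}\le2m+\frac{16rkJm}{\Lambda}\le4m.$$
The total is at most $1+\sum_j8rk_jm_j\le CM$. $\square$

In the rest of this subsection the parameter is held fixed, so the error $x$ is constant during a cycle. The increments of each counter are then i.i.d., and an alarm merely truncates its path. Put
$$\pi_\pm=\tfrac12\big[1\pm\tanh(m\operatorname{artanh}|f_i|)\big].$$
Reflecting a counter path about zero preserves its probability of surviving the checks. A path to the boundary in the direction of the drift is $\pi_+/\pi_-$ times as likely as its reflection. Therefore
$$P\big(\text{Test}(i,m,q)\text{ returns }\pm\mathrm{sgn}f_i\big)=a\,\pi_\pm^q,\tag{14}$$
where $a$ is the probability that $q$ successive counts finish without an alarm. We shall use the bounds
$$\pi_-\le e^{-2m|f_i|},\qquad\pi_+\le5/8\ \text{ if }m|f_i|\le1/8.\tag{15}$$

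Let $T(x,s)$ be the expected number of samples until the cycle ends, starting from state $s$. Write $T(x)$ for its value at the root.

**Lemma IV.3** *For all $x$ and $s$, we have $T(x,s)\le C\min\{M^2,\ J^6/g^2\}$.*

**Proof.** A nearest-neighbor walk with constant drift, stopped at the ends of an interval of length $l$, visits each point at most $2l$ times on average. To see this, note that it steps in the direction of its drift with probability at least $1/2$. It then reaches the boundary before returning with probability at least $1/l$.

By induction, a count of range $m$ lasts at most $16m^2$ samples on average, from any counter position and including the checks it starts. The inductive step is
$$8m^2+\sum_\ell\frac{2m}{\ell}\cdot4m\cdot\frac1\ell\cdot16k\frac{\ell^2}{\Lambda^2}\le8m^2+\frac{128kJm^2}{\Lambda^2}\le16m^2.$$
Ranges decrease by a factor of at least $\Lambda$ along the stack. From any configuration, Test$(i,m,q)$ therefore has expected remaining duration at most
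$$16qm^2+16km^2\sum_{l\ge1}\Lambda^{-2l}\le17qm^2.\tag{16}$$
This proves $T(x,s)\le CM^2$.

For the second bound, let $g>0$. Let $m_*$ be the smallest power of two with $m_*g\ge\log k$, and put $\ell_*=\Lambda m_*$. By (15), Check$(m_*)$ ends in an alarm, its own or a nested one, with probability at least $r^{-1}(1-ke^{-2m_*g})\ge1/(2r)$.

Call a procedure *long* if its range is at least $\ell_*$, and *short* otherwise. A *visit* is the start of a pass of a long count at a multiple of $\ell_*$. After a visit, the coin for $\ell=\ell_*$ is tossed before any other visit, unless an alarm intervenes. So the cycle ends before the next visit with conditional probability at least $1/(2r\ell_*)$. The expected number of visits is at most $2r\ell_*$.

Associate with each visit the passes of the same count until its next arrival at a multiple of $\ell_*$. Charge to the visit the samples read in these passes by the count itself and by the short checks it starts. The counter modulo $\ell_*$ has a uniform invariant law. Hence these passes occur at each residue at most once on average. Given the history at the visit, the expected charge is at most
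$$\ell_*+\sum_{\ell\le\ell_*}\frac{\ell_*}{\ell}\cdot\frac{16k\ell}{\Lambda^2}+\sum_{\ell_*<\ell<\Lambda\ell_*}\frac{16k\ell}{\Lambda^2}\le\ell_*\Big(1+\frac{16kJ}{\Lambda^2}+\frac{16k}{\Lambda}\Big)\le4\ell_*.$$
The expected total charge is thus at most $8r\ell_*^2$.

Two kinds of samples remain uncharged. The first kind belongs to a short top-level test, or to the outermost short test in the initial stack. By (16), these contribute at most $CJ\ell_*^2$. The second kind comes from the at most $J$ long counts in the initial stack, and the short checks they start, before their next visits. Each such count makes at most $2\ell_*$ passes per residue on average, so it contributes at most $8\ell_*^2$.

Altogether $T(x,s)\le CJ\ell_*^2$. Since $\ell_*\le CJ^2(\log J)/g$, the lemma follows. $\square$

**Lemma IV.4** *Let $u$ be the update made by a cycle started at the root. Then*
$$E\big[f(x)'u-\beta|u|^2/2\big]\ge c\,g^2\min\{J^{-3},\ \gamma(1+Mg)^{5/2}\}-\frac{\gamma^2}{M^2}1_{\{Mg<1\}}.\tag{17}$$
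*Moreover, $T(x)\ge cM^2$ if $Mg<1$.*

**Proof.** Given $(i,j)$, write $m=m_j$, $q=k_j$ and $h=h_j$. By (14), the conditional expectation is
$$a\Big[h|f_i|(\pi_+^q-\pi_-^q)-\frac{\beta h^2}{2}(\pi_+^q+\pi_-^q)\Big].$$
If $m|f_i|\ge1/8$, then $\beta h\le|f_i|/9$ and
$$\frac{\pi_+^q-\pi_-^q}{\pi_+^q+\pi_-^q}\ge\tanh\frac18\ge\frac19.$$
In this case the second term is at most half the first. If $m|f_i|<1/8$, then by (15) the second term is at most
$$\beta h_j^2(5/8)^{k_j}\le\frac{\gamma^2}{M^2}\big[256\,(5/8)^{12}\big]^j\le\frac{\gamma^2}{M^2}.$$
Thus, for every pair $(i,j)$, the conditional expectation is at least
$$\tfrac12a\,h_j|f_i|(\pi_+^q-\pi_-^q)-\gamma^2/M^2.\tag{18}$$

We keep the nonnegative term of (18) for just one pair. Choose $i$ with $|f_i|=g$. Choose $j=0$ if $Mg<1$, and otherwise the largest $j$ with $m_jg\ge j+1$. Since $g\le1/2$, we have $j<J$ and $m_jg\le2(j+2)$.

Every check nested in this test has a range $m'$ with $m'g\le2(J+2)/\Lambda\le1/8$. It raises its own alarm with probability at most $2(5/8)^k$. The $k_j$ counts read at most $CM^2$ samples on average, and at most $J$ checks start before each sample. Hence
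$$1-a\le CJ\,4^J(5/8)^{4J}\le1/4.$$

Suppose $Mg<1$. Then $q=1$ and $\pi_+-\pi_-\ge Mg/2$. The chosen pair contributes at least $c\gamma g^2$, which proves (17) in this case. During its first $M^2/16$ increments, the counter has total drift at most $M/16$. By Kolmogorov's inequality it reaches $\pm M$ in that time with probability at most $16/225$. Since $a\ge3/4$, we get $T(x)\ge cM^2$.

Suppose $Mg\ge1$. By (15),
$$\pi_+^q-\pi_-^q\ge1-2(12j+1)e^{-2(j+1)}\ge1/2.$$
The chosen pair therefore contributes at least
$$c(j+1)^{-2}h_jg\ge c\,g^2(j+1)^{-3}\min\{1,\gamma8^j\}.$$
From $Mg\le2^{j+1}(j+2)$ we get $8^j(j+1)^{-3}\ge c(1+Mg)^{5/2}$. This gives the first term of (17). That term is at least $c\gamma/M^2$, so it absorbs $\gamma^2/M^2$ when $J_0$ is large. $\square$

### 4.3. The Tracking Error

**Completion of the Proof of Theorem IV.1.** Define
$$F(t)=\frac4\gamma\big[1-(1+M^2t)^{-1/4}\big]+J^9\log(1+M^2t),\qquad V=F(\Phi)+\frac{\Psi}{\gamma}.$$
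The function $F$ is increasing and concave. By (13), for $|u|\le1$,
$$V(x-u)\le V(x)-\omega(x)\big[f(x)'u-\beta|u|^2/2\big],$$
where
$$\omega=\frac{M^2}{\gamma(1+M^2\Phi)^{5/4}}+\frac{J^9M^2}{1+M^2\Phi}+\frac{3(1+\Phi)^2}{\gamma}.$$

We claim that
$$\omega(x)\,g^2\min\{J^{-3},\ \gamma(1+Mg)^{5/2}\}\ge c|x|^2T(x).\tag{19}$$
For $|x|\le1$, (12) gives $g\asymp|x|$ and $1+M^2\Phi\asymp(1+Mg)^2$. The first two terms of $\omega$ then bound the left side from below by $c|x|^2\min\{M^2,\ J^6M^2/(1+Mg)^2\}$. For $|x|>1$ we have $g\ge c$, and the third term gives the lower bound $c|x|^2\min\{J^7,M^{5/2}\}$. In both cases Lemma IV.3 proves (19).

When $Mg<1$, we have $|x|\le1$, $\omega\le CM^2/\gamma$ and $T(x)\ge cM^2$. Hence $\omega\gamma^2/M^2\le C\gamma M^{-2}T(x)$. Combining this with (17) and (19), we find a constant $C_1$ and a number $D_0=C\gamma/M^2$ such that
$$C_1\big[EV(x-u)-V(x)\big]\le-(|x|^2-D_0)T(x).\tag{20}$$

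To pass from cycles to single steps, we use a perturbed Liapunov function, in the spirit of [11]. Put $\widetilde V(x,s)=C_1V(x)$ at the root. At every other state put
$$\widetilde V(x,s)=(|x|^2-D_0)T(x,s)+C_1E_{x,s}V(x-u),$$
where $u$ is the update ending the current cycle with the parameter held fixed. Lemma IV.3 gives $\widetilde V\ge-C$. For one step from $(x,s)$,
$$E_{x,s}\widetilde V(x-u_0,s_1)\le\widetilde V(x,s)-|x|^2+D_0.\tag{21}$$
Away from the root this is an equality, by the Markov property. At the root it is (20).

It remains to account for jumps. We have the following bounds.

- By Lemma IV.3 and (12), $|x|^2T(x,s)\le CJ^6(1+|x|^2)$ and $D_0T(x,s)\le C$.
- For every $y$, $0\le F(\Phi(y))\le4/\gamma+J^9(2J+\Phi(y))$.
- The oscillation of $\Psi$ on the ball of radius 2 about $x$ is at most $C(1+|x|^2)$.

Since $J^{10}\le1/\gamma$ and updates have norm at most one, these imply
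$$\widetilde V(x+d,s)-\widetilde V(x,s)\le\frac C\gamma(1+|x|^2)\qquad\text{for all }s\text{ and }|d|\le1.\tag{22}$$

Given the past and the current sample, a jump occurs with probability at most $\varepsilon$. From (21) and (22),
$$E\widetilde V(x_{n+1},s_{n+1})-E\widetilde V(x_n,s_n)\le-E|x_n|^2+D_0+\frac{C\varepsilon}{\gamma}\big(1+E|x_n|^2\big).$$
All terms are finite because $|x_n|\le|x_0|+2n$. If $C\varepsilon/\gamma\le1/2$, summing over $n$ and using $\widetilde V\ge-C$ gives $D\le2D_0+2C\varepsilon/\gamma$. $\square$

## V. The Minimax Rate

**Proof of Theorem II.2.** (i) First consider the one-state filter $\theta_{n+1}=\theta_n+\sqrt\varepsilon\,z_n$. For small $\varepsilon$, (12) and (13) give
$$E\Psi(x_{n+1})-E\Psi(x_n)\le-c\sqrt\varepsilon\,E|x_n|^2+C\varepsilon(1+E|x_n|^2).$$
Thus $D\le C\sqrt\varepsilon$. This proves (i) for all $S$ below any fixed constant.

For larger $S$, let $M=2^J$ be the largest power of two such that the state bound of Lemma IV.2 is at most $S$ and
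$$M\le\varepsilon^{-1/2}\big(\log_2(1/\varepsilon)\big)^{-10}.$$
For small $\varepsilon$ we have $J\ge J_0$. The choice $\gamma=M\sqrt\varepsilon$ satisfies $\gamma\le J^{-10}$ and $\varepsilon\le c\gamma$. Theorem IV.1 gives $D\le C\sqrt\varepsilon/M$, which proves (i).

(ii) Consider two parameter values at distance $\Delta$, exchanged with probability $\varepsilon$. For $\Delta=1$, the conditional variance of $\alpha_{n+1}$ given the past is $\varepsilon(1-\varepsilon)$. Every filter therefore has $D\ge\varepsilon/2$ on this model, whatever its memory. This settles (ii) and (iii) for $S>\varepsilon^{-1/2}$.

Let $S\le\varepsilon^{-1/2}$ and $|\varphi_0|\le B$. If $\log p$ has Lipschitz constant $L_0$, the laws of $(\varphi_0,\varphi_0'x+e_0)$ and $(\varphi_0,\varphi_0'\tilde x+e_0)$ have likelihood ratio at most $e^{BL_0|x-\tilde x|}$. So every filter satisfies (A3) with $L=\max\{1,BL_0\}$ and $R=\infty$.

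For sign-error filters, take $L=\max\{1,4B\sup p\}$ and $R=1/L$. Given $\varphi_0$, each sign of the residual has probability at least $1/4$ when $|x|\le R$. This probability is $(L/4)$-Lipschitz in $x$. So (A3) holds again.

In either case, apply Theorem III.1 with $\Delta=1/(4LS)$. With absolute constants,
$$D\ge\frac{c}{L^2}\min\Big\{\frac1{S^2},\frac{\sqrt\varepsilon}{S}\Big\}=\frac{c\sqrt\varepsilon}{L^2S}.\tag{23}$$
Since $\varepsilon\le\sqrt\varepsilon/S$, this proves (ii).

(iii) Let $B=C\sqrt{\log(1/\varepsilon)}$. Replace $\varphi_0$ by zero when $|\varphi_0|>B$. Continue $\log p$ along its tangents outside $[-B,B]$, and normalize the resulting density. For large $C$, this changes the signal law by at most $\varepsilon^2$ in total variation. The new kernels satisfy (A3) with $R=\infty$ and $L=O(\log(1/\varepsilon))$. By Remark III.5, (23) holds with this $L$. $\square$

The hard model above depends on $S$. For a fixed model, Theorem III.1 with $R=\infty$ gives the following.

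**Corollary V.1** *Assume (A1) and (A2), with bounded regressors and Lipschitz $\log p$. For each fixed model with at least two states, there are $c,C>0$, depending also on the model, such that every $S$-state filter has $D\ge ce^{-CS}\sqrt\varepsilon$. In particular, an error $O(\varepsilon^{1/2+a})$ with $a>0$ requires $S=\Omega(\log(1/\varepsilon))$.*

## VI. Further Remarks

**Delay lines.** Let $\varphi_n$ consist of the last $r$ terms of a nonconstant i.i.d. sequence over a finite real alphabet $\mathcal A$, as in digital communication. Parts (i) and (ii) of Theorem II.2 then hold for $S\ge r$.

For the lower bound, adjoin the previous $r-1$ symbols to the state. This multiplies $S$ by $|\mathcal A|^{r-1}$, and Section III applies to the enlarged kernels.

For the upper bound, use every $r$th sample, which multiplies the number of states by $r$. The retained signals are i.i.d., and the sampled parameter jumps with probability at most $r\varepsilon$. At a skipped time, the mean square error is at most $2r\varepsilon$ plus twice its value at the next retained time.

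**Scope and open questions.** The class (3) excludes free clocks, real-valued auxiliary registers, and updates that read the weights, such as leakage. The upper bound is an asymptotic construction, and neither its constants nor the exponent 10 have been optimized. We have not determined the exact order for $S>\varepsilon^{-1/2}\log^{-10}(1/\varepsilon)$, the logarithmic factor for unquantized Gaussian residuals, or the rate for general mixing signals.
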